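# The price of a cut: boundary terms in the free energy of regular Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-valued Markov random field on the $d$-dimensional grid with one node potential and one symmetric edge potential, the same in every direction. Hard constraints are allowed. Cutting the grid into cubes of side $k$ determines the free energy $A$ up to an error $O(1/k)$. We ask what this error consists of, and answer with no assumption on temperature, correlation decay or the sign of the interaction.

For free boundary and every $d\ge2$, we prove that there is a constant $B$ such that the cube of side $n$ has log-partition function $An^d+dBn^{d-1}+o(n^{d-1})$. The same $B$ governs boxes of all shapes and parities. For periodic boundary, $d\ge 3$ and even $n\ge4$, we prove that the surface term disappears with a power saving: the log-partition function exceeds $An^d$ by at most $20\,d\,(\log q)\,n^{d-1-1/50}$, where $q$ is the number of spin values. This bound does not depend on the potentials.

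Consequently, for $d\ge3$, the free energy of every such field can be computed within $\varepsilon$ using $\exp(O(\varepsilon^{-\frac{50}{51}(d-1)}))$ arithmetic operations. The classical bound has exponent $d-1$. Both boundary theorems fail if the edge potential may depend on the direction.

## I. Introduction

Jung and Shah [1] estimate the log-partition function of a Markov random field (MRF) by removing a few edges and solving the remaining components exactly. Each removed edge is charged either the smallest or the largest value of its potential, which gives a lower and an upper bound. For a *regular* MRF on a grid, they deduce that the free energy exists and that cubes of side $k$ approximate it within $O(1/k)$ [1, Section VIII].

This raises two questions about the removed edges. Does such an edge have a correct asymptotic price between the two extremes? And if opposite faces of a component are joined to each other, so that nothing has to be charged, does the error fall below the order $1/k$?

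At a critical point, or where phases coexist, a boundary can influence the whole component. So neither question can be settled by arguing that its influence is local. We show that both answers are nevertheless positive for all regular MRFs, the second for even side lengths.

### A. Previous work

The coefficient of $n^{d-1}$ in the log-partition function is called the surface free energy, or surface pressure. Fisher and Caginalp [2], [3] established its existence for ferromagnets using correlation inequalities; see also Fröhlich and Pfister [4]. It also exists where high-temperature expansions converge, and for low-temperature models covered by Pirogov–Sinai theory [5].

Gamarnik and Katz [6] proved existence under exponential strong spatial mixing, for models with a spin value compatible with all others. They report knowing no other existence result for hard constraints. For finite potentials they describe existence as classical and refer to Simon [7]. The proofs known to us use one of the hypotheses above, and we have not verified the scope of the statement in [7]. Example 1 in the Appendix shows that finiteness and translation invariance alone do not suffice.

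On the algorithmic side, symmetric transfer matrices give convergent upper and lower bounds on the free energy; see Friedland [8], Calkin and Wilf [9], and Friedland and Peled [10]. The general guarantee is error $O(1/n)$ at width $n$, and hence cost $\exp(O(\varepsilon^{-(d-1)}))$ for accuracy $\varepsilon$, as discussed in [6]. Much faster methods exist under spatial mixing [6], [11] and for particular models [12]. For $d\ge3$, we know of no improvement of the exponent $d-1$ that applies to all regular MRFs.

Our proofs build on two classical ideas. One is reflection positivity, as developed by Fröhlich, Israel, Lieb and Simon [13]. The other is Baxter's corner transfer matrix [14], which writes a square as a product of sectors around its center. To treat even side lengths with free boundary, we also use an inequality of Sağlam [15].

### B. Contributions

Theorem 1 shows that the surface free energy of boxes exists for every regular MRF in dimension $d\ge2$. It covers, for example, proper colorings with any number $q\ge2$ of colors, the hard-core model at any fugacity, and antiferromagnetic Potts models at any temperature.

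The upper bound comes from convexity. The difficulty lies in the lower bound, since different walls might favor different phases, which would force an interface into the box. We exclude this by observing that a strip and a square of twice its width can be assembled from copies of the same triangle.

Theorem 2 shows that even tori in dimension $d\ge3$ have no surface term, with an explicit power saving. We derive it from a planar estimate, Theorem 3, whose only dependence on the model is a factor $\log q$. That dependence allows the other $d-2$ dimensions to be absorbed into the spin. The proof folds a cylinder along diagonals and gains a fixed factor each time the length scale grows by a fixed factor.

Corollaries 1 and 2 give the consequences for approximating the free energy.

### C. Outline

Section II fixes notation and lists the matrix inequalities that we use. Section III treats free boundary and Section IV treats periodic boundary. Section V contains the algorithmic consequences. The Appendix gives three examples that mark the limits of the theorems.

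### D. How to read this paper: a suggestion

Sections III and IV are independent. Lemma 3 is the simplest instance of the geometric idea, and its proof is good preparation for Lemmas 6 and 8.

## II. Preliminaries

### A. Regular Markov random fields

Let $\Sigma$ be a set of $q$ spins. A *regular MRF* is given by $\phi:\Sigma\to\mathbb R$ and a symmetric function $\psi:\Sigma^2\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. Put $w=e^\phi$ and $W=e^\psi$. For a graph $G=(V,E)$, the partition function is
$$Z(G)=\sum_{x\in\Sigma^V}\ \prod_{v\in V}w(x_v)\prod_{uv\in E}W(x_u,x_v).$$

For $\mathbf n=(n_1,\dots,n_d)$, let $Z(\mathbf n)$ be the partition function of the box with $n_i$ nodes in direction $i$. Write
$$|\mathbf n|=\prod_i n_i,\qquad f(\mathbf n)=\frac{\log Z(\mathbf n)}{|\mathbf n|}.$$
When all $n_i$ are even, $Z^\circ(\mathbf n)$ and $f^\circ(\mathbf n)$ denote the same quantities for the torus. A cycle of length two is a double edge. All these graphs are bipartite, so $f$ and $f^\circ$ are finite and bounded.

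Free boundary includes homogeneous boundary fields. Giving each node an extra factor $\beta(x)>0$ for every missing neighbor amounts to replacing $W(x,y)$ by $W(x,y)/(\beta(x)\beta(y))$ and $w$ by $w\beta^{2d}$.

The letter $C$ denotes constants that depend only on $d,\phi,\psi$.

### B. Grouping coordinates

The MRF on a Cartesian product $G\square H$ is itself a regular MRF on $G$. Its spins are the configurations $x$ on $H$ whose weight $w'(x)$ is positive. Its edge weight is $W'(x,y)=\prod_{v\in H}W(x_v,y_v)$. There are at most $q^{|H|}$ spins. If $H$ has maximum degree at most $2d$, every nonzero value of $w'$ or $W'$ lies between $e^{-C|H|}$ and $e^{C|H|}$.

Set $b=\sqrt{w'}$ and $T(x,y)=b(x)W'(x,y)b(y)$. The transfer matrix $T$ is symmetric and has nonnegative entries. For the path and the cycle on $m$ nodes,
$$Z(\mathrm{path}_m\square H)=\langle b,T^{m-1}b\rangle,\qquad Z(\mathrm{cycle}_m\square H)=\operatorname{tr}T^m. \tag{1}$$
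Since $b$ is positive, the Perron–Frobenius theorem shows that the first quantity has exponential growth rate $\|T\|$, the operator norm of $T$.

### C. Free energy

A box has $|\mathbf n|(d-\sum_i1/n_i)$ edges. Adding a constant $c$ to $\psi$ therefore adds $c(d-\sum_i1/n_i)$ to $f(\mathbf n)$. Adding $c$ to $\phi$ adds $c$.

Suppose $\psi\le0$. Removing edges cannot decrease $Z$, so $\log Z(\mathbf n)$ is subadditive in each coordinate. By the multivariate Fekete lemma, when any set of coordinates tends to infinity, $f$ converges to its infimum over those coordinates. This extends $f$ to $(\mathbb N\cup\{\infty\})^d$. By the preceding paragraph, the same limits exist for any $\psi$. The *free energy* is $A=f(\infty,\dots,\infty)$.

The quantity $(\operatorname{tr}T^m)^{1/m}$ is nonincreasing in even $m$, so $f^\circ$ is nonincreasing in each coordinate. Its limit is also $A$, as in [8]. Indeed, $Z^\circ\le Z$ when $\psi\le0$. Conversely, applying $\langle b,T^mb\rangle\le\|b\|^2\operatorname{tr}T^m$ once in each direction gives, for even $m$,
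$$\log Z(m+1,\dots,m+1)\le\log Z^\circ(m,\dots,m)+Cm^{d-1}.$$
Thus $A=\inf f^\circ$.

### D. Matrix inequalities

For a real matrix $X$ with singular values $s_i$, write $\|X\|_p=(\sum_is_i^p)^{1/p}$ for $p>0$, and $\|X\|_\infty=\|X\|$. The first two facts below are standard [16], and the third is the scalar Hölder inequality.

- **(M1)** $\|XY\|_r\le\|X\|_s\|Y\|_t$ whenever $r,s,t\in(0,\infty]$ and $1/r=1/s+1/t$.
- **(M2)** $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ for $0<p\le1$.
- **(M3)** The function $p\mapsto\|X\|_p^p$ is log-convex.
- **(M4)** (Sağlam [15].) Let $T$ be symmetric with nonnegative entries, and let $u$ be a nonnegative unit vector. If $t\le t'$ are positive integers of the same parity, then $\langle u,T^tu\rangle^{1/t}\le\langle u,T^{t'}u\rangle^{1/t'}$.

## III. Free boundary: existence of the surface term

Define the excess free energy of a slab of thickness $k$ by
$$s(k)=k\big(f(k,\infty,\dots,\infty)-A\big).$$

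**Theorem 1.** *For every regular MRF in dimension $d\ge2$, the limit $B=\lim_k s(k)$ exists, is finite, and equals the infimum of $s(k)$ over odd $k$. As $\min_in_i\to\infty$,*
$$\log Z(\mathbf n)=A|\mathbf n|+(B+o(1))\sum_{i=1}^d\frac{|\mathbf n|}{n_i}.$$

### A. Some preliminaries

By Section II-C, we may assume $\psi\le0$ and $A=0$. Then $0\le f\le C$. Define
$$B=\inf_{k\text{ odd}}s(k)\ge0,\qquad g(\mathbf n)=f(\mathbf n)-B\sum_i\frac1{n_i}.$$
Both $f$ and $g$ are symmetric functions. In the following lemmas, $\mathbf r$ stands for the remaining coordinates, some of which may be infinite.

**Lemma 1.** *Let $k$ be odd and $h(m)=m\,f(m,\mathbf r)$.*

*(a) If $m\ge k$, then $h(m)\le h(k)+(m-k)f(\infty,\mathbf r)$.*

*(b) If $k<m\le m'$, and $m$ is even or $m'$ is odd, then*
$$\frac{h(m')-h(k)}{m'-k}\ge\frac{h(m)-h(k)}{m-k}.$$

*Both statements remain true with $g$ in place of $f$.*

**Lemma 2.** *As $\nu=\min_in_i\to\infty$ through finite values, $\limsup\nu\,g(\mathbf n)\le0$. Also, $s(k)\to B$ along odd $k$.*

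**Lemma 3.** *For $k\ge2$,*
$$f(2k-1,2k-1,\mathbf r)\ge f(k,\infty,\mathbf r)-C/k^2.$$

**Lemma 4.** *Let $Q(m)=m^2f(m,m,\mathbf r)$. For $m\ge3$,*
$$2Q(m)\le Q(m-1)+Q(m+1)+C.$$
*The same holds with $g$ in place of $f$.*

### B. Proof of Theorem 1

Consider sequences $\mathbf n^{(\nu)}$ indexed by an unbounded set of positive integers $\nu$. Call such a sequence *admissible* if each coordinate is either always infinite or is $\Theta(\nu)$. Call it *tight* if, in addition, $\nu\,g(\mathbf n^{(\nu)})\to0$.

By Lemma 2, every admissible sequence satisfies $g\le o(1/\nu)$. So only a lower bound is needed to prove tightness. We show that all admissible sequences are tight. The superscript $\nu$ is omitted.

*Step 1: an even side can be lengthened.* Suppose that $(m,\mathbf r)$ is tight, $m$ is even, and $m\le m'=O(\nu)$. Choose an odd $k=m/2+O(1)$, and let $\rho=(m'-k)/(m-k)$. Then $1\le\rho=O(1)$, and Lemma 1(b) gives
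$$m'g(m',\mathbf r)\ge\rho\,m\,g(m,\mathbf r)-(\rho-1)\,k\,g(k,\mathbf r)\ge-o(1).$$
So $(m',\mathbf r)$ is tight.

*Step 2: from a strip to a rectangle.* Let $(a,a',\mathbf r)$ be admissible with $a,a'$ finite. Choose an odd $k$ between $\min(a,a')/4$ and $\min(a,a')/2$. Suppose that $(k,\infty,\mathbf r)$ is tight.

Put $m=2k-1$. Since $2/m=1/k+O(k^{-2})$, Lemma 3 shows that $(m,m,\mathbf r)$ is tight. Lemma 4, together with the upper bound for $(m+1,m+1,\mathbf r)$, gives
$$(m-1)^2g(m-1,m-1,\mathbf r)\ge-o(\nu).$$
So $(m-1,m-1,\mathbf r)$ is tight. The number $m-1$ is even and at most $\min(a,a')$. Two applications of Step 1 show that $(a,a',\mathbf r)$ is tight.

*Step 3: induction on the number of finite coordinates.* By Lemma 2, an admissible sequence $(k,\infty,\dots,\infty)$ is tight when $k$ is odd. Step 2 then covers all admissible sequences with exactly two finite coordinates. For $\ell\ge3$, Step 2 reduces the case of $\ell$ finite coordinates to the case of $\ell-1$.

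It remains to treat a single finite coordinate $a$ of arbitrary parity. Choose an odd $k=\Theta(\nu)$. Lemma 1(a), applied in the second coordinate with $m=2k$, gives
$$g(a,\infty,\infty,\dots)\ge2g(a,2k,\infty,\dots)-g(a,k,\infty,\dots)=o(1/\nu).$$
Thus all admissible sequences are tight. In particular, $s(k)\to B$ along all integers.

*Step 4: arbitrary aspect ratios.* Suppose the expansion in the theorem fails. By Lemma 2, there are $\delta>0$ and boxes with $\nu=\min_in_i\to\infty$ and $\nu\,g(\mathbf n)\le-\delta$. Pass to a subsequence along which each $n_i/\nu$ is either bounded or tends to infinity. Replace the coordinates of the second kind by $\infty$.

This does not increase $f$, and it changes $\sum_i1/n_i$ by $o(1/\nu)$. The result is an admissible sequence that is not tight, a contradiction. ∎

### C. Proofs of Lemmas

In Lemmas 1, 3 and 4 we may take $\mathbf r$ finite, since the inequalities pass to the limit. We group the coordinates of $\mathbf r$ into the spin, as in Section II-B.

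*Proof (Lemma 1).* Let $u$ be the unit vector proportional to $T^{(k-1)/2}b$. It is nonnegative, and (1) gives
$$Z(m,\mathbf r)/Z(k,\mathbf r)=\langle u,T^{m-k}u\rangle.$$
This is at most $\|T\|^{m-k}$, which proves (a).

For (b), put $t=m-k$ and $t'=m'-k$. If $m'$ is odd, then $t'$ is even, and the spectral theorem and Jensen's inequality give
$$\langle u,T^tu\rangle\le\langle u,|T|^tu\rangle\le\langle u,T^{t'}u\rangle^{t/t'}.$$
Otherwise $t$ and $t'$ are both odd, and (M4) gives the same conclusion.

Replacing $f$ by $g$ subtracts from $h$ an affine function of $m$ with slope $f(\infty,\mathbf r)-g(\infty,\mathbf r)$. This preserves both inequalities. ∎

*Proof (Lemma 2).* Lemma 1(a) with all other coordinates infinite gives $s(m)\le s(k)$ for odd $k\le m$. This proves the second assertion.

Fix an odd $k\le\nu$. Since $f\ge0$, Lemma 1(a) also gives
$$f(m,\mathbf r)\le\frac km f(k,\mathbf r)+f(\infty,\mathbf r)\qquad(k\le m\le\infty).$$
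Apply this in each coordinate and expand. The term with no factor $k/n_i$ is $A=0$. Each term with at least two such factors is at most $Ck^2/\nu^2$. Hence
$$f(\mathbf n)\le s(k)\sum_i\frac1{n_i}+\frac{Ck^2}{\nu^2}.$$
So $\limsup\nu\,g(\mathbf n)\le d\,(s(k)-B)$, which is arbitrarily small for large odd $k$. ∎

*Proof (Lemma 3).* Put $n=k-1$ and consider the triangle of nodes $\{(i,j):0\le j\le i\le n\}$. Define a matrix $Y$ with rows indexed by configurations on the right side $i=n$, and columns indexed by configurations on the diagonal $i=j$.

An entry of $Y$ is zero if the two configurations disagree at $(n,n)$. Otherwise it is the sum, over all other spins, of the product of the node and edge weights raised to the following powers:

- $1/8$ for the node $(n,n)$, and $3/8$ for the node $(0,0)$;
- $1/2$ for the other nodes on the right side or the diagonal, and for the edges of the right side;
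- $1$ for all remaining nodes and edges.

Let $T$ be the transfer matrix of the strip with $k$ rows. The square $[0,n]^2$ is the union of the triangle and its rotation through $180^\circ$. Adding the exponents gives $1/2$ on the two end columns and $1$ elsewhere, which are the exponents in $T^n$. So $T^n$ is a product of $Y$, $Y^{\mathsf T}$ and permutation matrices. Therefore $\|T\|^n\le\|Y\|^2$.

Now reflect the triangle alternately in its right side and its diagonal. Eight copies around $(n,n)$ fill a square with $2n+1$ nodes per side, and their total weight is $\operatorname{tr}(YY^{\mathsf T})^4$. Every node and edge receives exponent $1$, except the four corners, which receive $3/4$. Hence
$$\|T\|^{4n}\le\|Y\|^8\le\operatorname{tr}(YY^{\mathsf T})^4\le e^{C|\mathbf r|}Z(2k-1,2k-1,\mathbf r).$$
Take logarithms and divide by $|\mathbf r|$ to obtain
$$4k(k-1)f(k,\infty,\mathbf r)\le(2k-1)^2f(2k-1,2k-1,\mathbf r)+C.$$
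The lemma follows because $4k(k-1)=(2k-1)^2-1$ and $f\le C$. ∎

*Proof (Lemma 4).* Cut the box $\{1,\dots,m\}^2$ along the nodes with $i+j=m$, and give half of the potential of these nodes to each part. Then $Z(m,m,\mathbf r)$ is an inner product of two vectors indexed by configurations on the cut. The squared norm of each vector is the partition function of that part together with its mirror image.

For the smaller part, this graph is $\{1,\dots,m-1\}^2$. For the larger part, it is $\{0,\dots,m\}^2$ without the corners $(0,m)$ and $(m,0)$.

Any configuration of positive weight on the second graph extends to the missing corners: copy the spins at $(1,m-1)$ and $(m-1,1)$, respectively. The extension multiplies the weight by at least $e^{-C|\mathbf r|}$. By Cauchy–Schwarz,
$$Z(m,m,\mathbf r)^2\le e^{C|\mathbf r|}\,Z(m-1,m-1,\mathbf r)\,Z(m+1,m+1,\mathbf r).$$
This is the claim for $f$. Replacing $f$ by $g$ changes the second difference of $Q$ by at most $2dB$. ∎

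## IV. Periodic boundary: absence of a surface term

**Theorem 2.** *For every regular MRF with $q$ spins in dimension $d\ge3$, and every even $n\ge4$,*
$$0\le\log Z^\circ(n,\dots,n)-An^d\le20\,d\,(\log q)\,n^{d-1-1/50}.$$

We deduce this from a planar estimate that is linear in $\log q$.

**Theorem 3.** *For every regular MRF with $q$ spins in dimension two, and every even $n\ge4$,*
$$f^\circ(n,n)-A\le20\,(\log q)\,n^{-1-1/50}.$$

Except in the proof of Theorem 2, this section takes $d=2$ and shifts $\phi$ so that $A=0$.

### A. Surfaces as tensors

Put $U(x,y)=w(x)^{1/4}W(x,y)w(y)^{1/4}$ and $\chi=q^2$. We attach a tensor to every surface glued from half unit squares. Each boundary segment, whether a unit edge or a unit diagonal, carries an index in $\Sigma^2$ that records the spins at its ends.

The tensor of a half square vanishes unless its three indices agree at the corners. If they agree, with spin $x$ at the right angle and spins $y,z$ at the other corners, the entry is $\sqrt{U(x,y)U(x,z)}$. Gluing two segments means equating their indices, end to end, and summing.

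For a whole unit square, this gives the square root of the product of $U$ over its four edges, whichever diagonal is used. Thus congruent regions have the same tensor, and a torus has the value $Z^\circ$.

Write $\|\cdot\|_2$ for the Euclidean norm of a tensor. Contracting two tensors over all their shared indices is a matrix product. This gives the following rule.

**(G)** If pieces are glued together and no piece is glued to itself, the Euclidean norm of the result is at most the product of their Euclidean norms.

We use the following objects. A side made of $n$ unit edges carries the space $H_n=(\mathbb R^\chi)^{\otimes n}$.

- $T_N$ is a ring of $N$ unit squares, viewed as an operator on $H_N$ from its bottom to its top. It is symmetric. For even $N,m$ we have $\operatorname{tr}T_N^m=Z^\circ(N,m)=\operatorname{tr}T_m^N$. Put $\eta(N)=\log\|T_N\|$.
- $S_{a,b}$ is a rectangle of $a\times b$ unit squares. As a matrix, it maps a side of length $a$ to the other three sides. Put $P(a,b)=\log\|S_{a,b}\|_2^2$, which is symmetric in $a,b$, and set $P(a,0)=a\log\chi$.

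Finally, fix
$$R=64,\qquad p=2/R,\qquad\Phi(a,b)=\log\|S_{a,b}\|_p^p.$$
Since $p$ is small, $\Phi(a,b)$ plays the role of the logarithm of the rank of $S_{a,b}$.

### B. Some preliminaries

**Lemma 5.** *(a) For even $N\ge2$, we have $0\le\eta(N+2)\le\eta(N)\le\log\chi$.*

*(b) If $b\ge0$ is even and $b'\ge b$, then $P(a,b')\le P(a,b)+(b'-b)\,\eta(2a)$.*

**Lemma 6.** *Contract the bottom and top of an $n\times n$ square with unit vectors $v,v'\in H_n$. The resulting matrix $X_{v,v'}$, from the left side to the right side, satisfies $\|X_{v,v'}\|_4\le1$.*

The next lemma bounds $\Phi$ mainly in terms of a smaller scale.

**Lemma 7.** *If $n>2j$ and $h>Rj$, then*
$$\Phi(n,h)\le2R\,\Phi(j,j)+P(j,n-2j)+\frac1R P(n,h-Rj).$$

The last lemma bounds $\eta$ in terms of $\Phi$. Its two coefficients add up to less than $0.76$, and this is the source of the power saving.

**Lemma 8.** *Let $\theta=2/(4-p)=64/127$. For even $n$,*
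$$n\,\eta(n)\le\theta\,\Phi(n,n/2)+\theta(1-\theta)\,\Phi(n,n).$$

### C. Proofs of Theorems 2 and 3

*Proof (Theorem 3).* Put $\gamma=1/50$, $J=2^{13}$ and $M(n)=3(\log q)\,n^{1-\gamma}$. Note that $J^\gamma<1.2$. We prove by induction over powers of two $n\ge2$ that
$$n\,\eta(n)\le M(n),\qquad P(n,n)\le3M(n),\qquad\Phi(n,n)\le2M(n). \tag{2}$$

Suppose $n\le J$. Then $n\log\chi\le M(n)$, so Lemma 5 gives the first two bounds. The matrix $S_{n,n}$ has rank at most $\chi^n$, so $\Phi(n,n)\le n\log\chi+P(n,n)/R$. This gives the third.

Now suppose $n>J$, and put $j=n/J$. For $n/4\le h\le n$, two applications of Lemma 5(b), followed by Lemma 5(a) and the induction hypothesis, give
$$P(n,h)\le P(n/4,n/4)+\frac{3n}2\,\eta(n/4)\le9M(n/4)\le3M(n). \tag{3}$$
This includes the second bound in (2). Similarly,
$$P(j,n-2j)\le P(j,j)+(n-3j)\,\eta(j)\le JM(j)=J^\gamma M(n).$$

For $h\in\{n/2,n\}$, we have $h-Rj\ge n/4$. Lemma 7 and (3) therefore give
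$$\Phi(n,h)\le\Big(J^\gamma\Big(1+\frac{4R}J\Big)+\frac3R\Big)M(n)\le\Big(1.2\cdot\frac{33}{32}+\frac3{64}\Big)M(n)\le1.3\,M(n).$$
This proves the third bound. Lemma 8 now gives $n\,\eta(n)\le0.76\cdot1.3\,M(n)\le M(n)$, which completes the induction.

Finally, let $n\ge4$ be even, and let $m$ be the power of two in $(n/4,n/2]$. The torus of side $2m$ consists of four $m\times m$ squares. By (G) and the monotonicity of $f^\circ$,
$$f^\circ(n,n)\le f^\circ(2m,2m)\le\frac{2P(m,m)}{4m^2}\le\frac92(\log q)\,m^{-1-\gamma}\le20(\log q)\,n^{-1-\gamma}.\qquad∎$$

*Proof (Theorem 2).* The lower bound is $A=\inf f^\circ$. For the upper bound, put $\delta=20(\log q)n^{-1-1/50}$.

Fix even lengths $\mathbf r$ in $d-2$ directions and group those directions into the spin. The resulting planar MRF has at most $q^{|\mathbf r|}$ spins. Apply Theorem 3 to it and divide by $|\mathbf r|$. This gives
$$f^\circ(n,n,\mathbf r)\le\inf_{N,m\text{ even}}f^\circ(N,m,\mathbf r)+\delta.$$
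Thus, for all even $N,m\ge n$,
$$f^\circ(n,m,\mathbf r)\le f^\circ(n,n,\mathbf r)\le f^\circ(N,m,\mathbf r)+\delta.$$
Changing the $d$ coordinates from $n$ to $N$ one at a time gives $f^\circ(n,\dots,n)\le f^\circ(N,\dots,N)+d\delta$. Let $N\to\infty$. ∎

### D. Proofs of Lemmas

*Proof (Lemma 5).* For even $N$, we have $\eta(N)/N=\inf_m f^\circ(N,m)$. So $\eta(N)\ge0$ and $\eta(N)/N\to0$. For even $N\ge0$ and even $m$,
$$\operatorname{tr}T_m^{N+2}\le e^{2\eta(m)}\operatorname{tr}T_m^N.$$
Take logarithms, divide by $m$ and let $m\to\infty$. For $N\ge2$ this gives $\eta(N+2)\le\eta(N)$. For $N=0$ it gives $\eta(2)\le\log\chi$, since $\operatorname{tr}T_m^0=\chi^m$. This proves (a).

For (b), let $\iota_a\in H_{2a}$ be the vector that glues one half of a ring to its mirror image. As a matrix between the two halves it is the identity, so $\|\iota_a\|^2=\chi^a$. Two copies of a rectangle glued along their whole boundary form a cylinder with both ends closed in this way. Hence
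$$e^{P(a,b)}=\langle\iota_a,T_{2a}^b\iota_a\rangle.$$
For even $b$, put $y=T_{2a}^{b/2}\iota_a$. The claim is then $\langle y,T_{2a}^{b'-b}y\rangle\le\|T_{2a}\|^{b'-b}\|y\|^2$. ∎

*Proof (Lemma 6).* Write $X=X_{v,v'}$. We first show that $\|X\|\le1$. Arrange $2N$ copies of the square in a ring, each the mirror image of the preceding one. The top and bottom of this cylinder carry unit vectors. Therefore
$$\|X\|^{2N}\le\operatorname{tr}(XX^{\mathsf T})^N\le\|T_{2Nn}\|^n\le\chi^n.$$
Letting $N\to\infty$ gives $\|X\|\le1$. Equivalently, a square of any size, contracted with a unit vector on each side, has value at most $1$.

Now cut the square along a diagonal. This gives $X=Y'^{\mathsf T}Y$, where each of $Y,Y'$ is a triangle with a unit vector on its horizontal side, viewed as a map from its vertical side to its diagonal.

Reflect either triangle alternately in these last two sides. Eight copies fill a $2n\times2n$ square. Each side of that square carries a tensor product of two unit vectors. So $\|Y\|_8^8=\operatorname{tr}(Y^{\mathsf T}Y)^4\le1$, and likewise for $Y'$. By (M1), $\|X\|_4\le1$. ∎

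*Proof (Lemma 7).* Cut the bottom of the rectangle into $R$ horizontal layers of height $j$. Cut each layer into a $j\times j$ square at either end and a middle rectangle of length $n-2j$.

Expand each of the $2R$ end squares in its singular value decomposition with respect to its outer vertical side. The expansion has the form $\sum_i\sigma_i\,y_i\otimes t_i$. Here $y_i$ is a unit vector on that side, $t_i$ is a unit tensor on the other three sides, and $\sum_i\sigma_i^p=e^{\Phi(j,j)}$. Substitution gives
$$S_{n,h}=\sum_{\mathbf i}\sigma_{\mathbf i}\;y_{\mathbf i}\otimes\big(S_{n,h-Rj}\,L^{\mathbf i}_R\cdots L^{\mathbf i}_1\big).$$
In this sum, $\mathbf i$ selects one term for each end square. The number $\sigma_{\mathbf i}$ is the product of the selected singular values, and $y_{\mathbf i}$ is the tensor product of the selected vectors. The operator $L^{\mathbf i}_\ell$ on $H_n$ is layer $\ell$ with its end squares replaced by the selected tensors $t_i$.

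By (G), $\|L^{\mathbf i}_\ell\|_2^2\le e^{P(j,n-2j)}$. Since $p=2/R$, (M1) gives
$$\|L_R^{\mathbf i}\cdots L_1^{\mathbf i}\|_p^p\le e^{P(j,n-2j)}.$$
Also, $\|S_{n,h-Rj}\|^p\le e^{P(n,h-Rj)/R}$ and $\sum_{\mathbf i}\sigma_{\mathbf i}^p=e^{2R\Phi(j,j)}$. Tensoring with the unit vector $y_{\mathbf i}$ does not change singular values. Summing by (M2) proves the lemma. ∎

*Proof (Lemma 8).* Let $\Delta$ be the right isosceles triangle with an axis-parallel hypotenuse of length $n$, viewed as a map from the hypotenuse to the two legs. Put $\Gamma=\Delta^{\mathsf T}\Delta$, and let $u\in H_n$ be a unit eigenvector for its largest eigenvalue.

*A cylinder is two triangles.* The cylinder of circumference $n$ and height $n/2$ consists of one upward and one downward copy of $\Delta$, glued along both legs. So $T_n^{n/2}$ is a product of $\Delta^{\mathsf T}$, $\Delta$ and permutation matrices. Therefore
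$$e^{n\eta(n)}\le\|\Gamma\|^2. \tag{4}$$

*A closed cylinder is four triangles.* Consider $\Psi=T_{2n}^{n/2}\iota_n$. It consists of a front and a back rectangle, each $n\times n/2$, glued along their vertical sides and their bottoms.

Unfold it along the bottom. It becomes the square $[0,n]\times[-n/2,n/2]$ with the identifications $(0,y)\sim(0,-y)$ and $(n,y)\sim(n,-y)$. The line $x=n/2$ divides this surface into two mirror-image halves. It also divides the boundary ring into a left and a right arc, each of length $n$.

Cut the right half along the two diagonals from $(n/2,\pm n/2)$ to $(n,0)$. The middle piece is a copy of $\Delta$ with hypotenuse on the line $x=n/2$. The two corner pieces are joined by the identification on $x=n$. Together they form a second copy of $\Delta$, whose hypotenuse is the right arc.

The right half, as a map from the line $x=n/2$ to the right arc, is therefore $\Gamma$. The same holds on the left. So $\Psi$, read as a matrix between the two arcs, equals $\Gamma^2$, and
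$$\|\Gamma\|^2=\langle u\otimes u,\Psi\rangle=\big\langle T_{2n}^{n/2}(u\otimes u),\iota_n\big\rangle=\operatorname{tr}Y\le\|Y\|_1. \tag{5}$$
Here $u\otimes u$ places $u$ on the left and right arcs. The matrix $Y$ is the vector $T_{2n}^{n/2}(u\otimes u)$ read between the *front and back* halves of the ring.

*Two norms of $Y$.* Put $S=S_{n,n/2}$. Separating the front and back rectangles gives $Y=S^{\mathsf T}\Lambda S$. The operator $\Lambda$ acts as the identity on the vertical sides. On the top side it acts as $u\otimes u$, read as a matrix between front and back. That matrix has Euclidean norm $1$, so $\|\Lambda\|\le1$. By (M1),
$$\|Y\|_{p/2}^{p/2}\le\|S\|_p^p=e^{\Phi(n,n/2)}. \tag{6}$$

Next, $\|Y\|_2^2=\langle u\otimes u,T_{2n}^n(u\otimes u)\rangle$. Cut this cylinder vertically at the ends of the left and right arcs. The pieces are two mirror-image $n\times n$ squares, each with $u$ on its top and bottom. Hence $\|Y\|_2^2=\|X\|_2^2$, where $X=X_{u,u}$.

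The matrix $X$ is obtained from $S_{n,n}$ by contracting two output sides with unit vectors, so $\|X\|_p^p\le e^{\Phi(n,n)}$. Since $2=\theta p+4(1-\theta)$, (M3) and Lemma 6 give
$$\|Y\|_2^2=\|X\|_2^2\le e^{\theta\Phi(n,n)}. \tag{7}$$

Finally, $1=\theta p/2+2(1-\theta)$. Applying (M3) to (6) and (7) gives
$$\log\|Y\|_1\le\theta\,\Phi(n,n/2)+\theta(1-\theta)\,\Phi(n,n).$$
Combine this with (4) and (5). ∎

## V. Implications: approximate free energy

### A. The price of a removed edge

In the decomposition of [1] into cubes of side $k$, there are asymptotically $dk^{d-1}$ removed edges per cube. The correct charge for each of them is $-B$.

**Corollary 1.** *For every regular MRF in dimension $d\ge2$, write $f_k=f(k,\dots,k)$. Then*
$$A=f_k-\frac{dB}k+o(1/k)\qquad\text{and}\qquad A=2f_{2k}-f_k+o(1/k).$$
*If $\psi$ is finite, then $\min\psi\le-B\le\max\psi$.*

*Proof.* Both expansions follow from Theorem 1. Adding $c$ to $\psi$ subtracts $c$ from $B$. When $\psi\le0$, subadditivity gives $f\ge A$ and hence $B\ge0$. When $\psi\ge0$, superadditivity gives $B\le0$. Apply these facts to $\psi-\max\psi$ and $\psi-\min\psi$. ∎

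The second estimate does not require knowledge of $B$. However, its error bound is only asymptotic, and Example 3 shows that the convergence in Theorem 1 is not uniform in the potentials. Periodic components give an explicit guarantee.

### B. Algorithm

**Periodic Free Energy**$(w,W,d,\varepsilon)$

1. Let $n\ge4$ be the least even integer with $20\,d\,(\log q)\,n^{-51/50}\le\varepsilon$.
2. Form the matrix $L(x,y)=w'(x)W'(x,y)$ as in Section II-B, where $H$ is the $(d-1)$-dimensional torus of side $n$.
3. Compute $\hat A=n^{-d}\log\operatorname{tr}L^n$.
4. Output the lower bound $\hat A-\varepsilon$ and the upper bound $\hat A$.

### C. Analysis

**Corollary 2.** *For every regular MRF in dimension $d\ge3$ and every $\varepsilon\in(0,1)$, the output satisfies $\hat A-\varepsilon\le A\le\hat A$. Computing $\hat A$ takes one logarithm and*
$$\exp\Big(O\big(\varepsilon^{-\frac{50}{51}(d-1)}\big)\Big)$$
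*arithmetic operations. The implied constant depends only on $d$ and $q$.*

*Proof.* We have $\operatorname{tr}L^n=Z^\circ(n,\dots,n)$, so Theorem 2 gives the bounds. The matrix $L$ has at most $q^{n^{d-1}}$ rows. Forming it and computing its $n$th power takes $O(n^dq^{3n^{d-1}})$ operations, and $n=O(\varepsilon^{-50/51})$. ∎

## VI. Conclusion

For a regular MRF, the leading error made by cutting the grid into boxes is a fixed price per removed edge. Closing cubes of even side into tori removes this term and saves a power of the side length. Both facts rest on reflection in the diagonals of the grid, and neither needs any information about the phases of the model.

We have not optimized the exponent $1/50$, and the best exponent for $d\ge3$ remains open. Theorem 1 is proved only for boxes and gives no rate. We do not know whether it extends to general unions of boxes, or whether its remainder has a power saving for each fixed model.

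## Appendix: Limits of the theorems

**Example 1 (Theorem 1 needs the same potential in all directions).** Let $d=2$, $\Sigma=\{\pm1\}$ and $\phi(x)=2x$. Give horizontal edges the potential $-xy-x-y$, and vertical edges the potential $xy$. Both are finite and symmetric.

The linear terms cancel except in the first and last columns. Flip the spins in every even-numbered column. The result is an Ising ferromagnet with a plus wall on the left and free top and bottom. The right wall is plus when the number of columns is odd, and minus when it is even. Denote the two partition functions by $Z^{++}$ and $Z^{+-}$.

In an $n\times n$ box with opposite walls, every configuration has a self-avoiding dual path from bottom to top that crosses only disagreeing edges. Its length $\ell$ is at least $n$, and there are at most $(n+1)3^\ell$ possible paths of that length. Flipping everything to the right of a given path is injective. It produces a configuration with two plus walls and multiplies the weight by $e^{2\ell}$.

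Since $3e^{-2}<1$, this Peierls argument gives $Z^{+-}(n,n)\le e^{-cn}Z^{++}(n,n)$ for some $c>0$ and all large $n$. For even $n$, Cauchy–Schwarz in (1) gives $Z^{++}(n,n)^2\le Z^{++}(n-1,n)\,Z^{++}(n+1,n)$. Thus, for large even $n$,
$$Z(n,n)^2\le e^{-2cn}\,Z(n-1,n)\,Z(n+1,n).$$
This rules out every expansion of the form $\log Z(a,b)=Aab+B_1a+B_2b+o(a+b)$.

**Example 2 (so does Theorem 2).** Let $q\ge2$ and $\phi=0$. Force neighboring spins to agree in the first direction, and impose no interaction in the others. Then $Z^\circ(n,\dots,n)=q^{n^{d-1}}$ and $A=0$. The torus has a correction of full surface order.

**Example 3 (Theorem 1 has no uniform rate).** Let $\Sigma=\{0,1\}$ and $0\le\delta\le1$. Set
$$\phi(0)=0,\quad\phi(1)=d-\delta,\quad\psi(0,0)=0,\quad\psi(1,1)=-1,\quad\psi(0,1)=\psi(1,0)=-\infty.$$
This MRF is regular, and
$$Z(n,\dots,n)=1+\exp(dn^{d-1}-\delta n^d).$$
For $\delta>0$ we have $A=B=0$. Yet $\log Z(n,\dots,n)\ge dn^{d-1}/2$ for all $n\le d/(2\delta)$. At $\delta=0$ we have $B=1$, so the surface free energy can also be discontinuous in the potentials.
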